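\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bha}{\hat{\bm{\alpha}}}
\newcommand{\be}{\bm{\varepsilon}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Prior-Free and Exactly Budget-Balanced Pricing of Unverified Noise in
Federated Learning with Exponentially Many Privacy Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in federated learning (FL) protect their data by adding noise, and the
server observes neither how much they add nor how much they value privacy. Hong
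and Duan gave a pricing mechanism for this problem with two privacy types, a
known i.i.d.\ prior and a budget that balances on average. We show that the
noise levels it targets can cost $N^{1/4}$ times the social optimum with $N$
clients. We then construct a mechanism that uses no prior, balances the budget
in every realization, and comes arbitrarily close to the optimum in every
equilibrium. It handles two types for every $N\ge3$, and any set of types in a
fixed interval $[a,b]\subset(0,1)$ whose spacing is at least a constant times
$N2^{-N}$. This is tight: the number of evenly spaced types for which a
prior-free truthful and budget-balanced mechanism can approach the optimum is
$\Theta(2^N/N)$, even if the server can verify the noise. For a continuum of
types, the best ratio to the optimum is $1+2^{-\Theta(N)}$.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model while the data stay with the
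clients. The uploaded parameters still leak information, so clients perturb them
to obtain differential privacy \cite{DR}. A client keeps the whole privacy
benefit of his noise and shares the resulting training error with everyone else.
He therefore adds too much, and the server cannot inspect what he has added.

Hong and Duan \cite{HD} modelled this conflict as a game and proposed to charge
each client for the distance between his upload and the average upload. Their
main result \cite[Prop.~5]{HD} treats private privacy sensitivities. It assumes
two types drawn independently from a known distribution, and it obtains Bayesian
truthfulness, prescribed noise levels and ex-ante budget balance. Related peer
comparisons induce effort when effort costs are known \cite{CDP}, and discourage
manipulated updates through balanced side payments \cite{DKPV,CTMK}. These
schemes do not elicit privacy types. The recent mechanism of \cite{XZH} does
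elicit them, but it is Bayesian and maximizes the server's payoff.

Removing the prior while keeping the budget balanced meets a classical obstacle.
Groves payments \cite{Groves} are efficient and need no prior, but on continuous
domains they generally cannot be balanced \cite{GL,Walker}. The balanced
payments of \cite{AGV} need a prior. On general domains, deterministic neutral
mechanisms that are truthful and balanced have normalized loss of order $1/N$
\cite{NS}. Exponentially small losses are known for allocating a single object
\cite{GC,Moulin,LMS}, and discrete type sets are known to allow smaller budgets
than Groves payments \cite{KOM}. These are the closest results to ours. They
concern outcomes that the designer can enforce, whereas noise is a hidden action.
In addition, the accuracy of the model is a public good whose optimal level
depends on every client's type, so the single-object constructions do not apply.

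We keep the cost functions of \cite{HD} and let the server make one announcement
between the reports and the uploads. Our results are as follows.
\begin{itemize}
\item We determine the social optimum. The stationary point used in \cite{HD} is
not the minimizer, and it costs at least $N^{1/4}$ times as much
(Proposition~\ref{P:opt}).
\item We give a prior-free truthful mechanism whose prices always sum to zero and
whose price of anarchy is arbitrarily close to $1$. It is robust to a client who
both misreports and changes his noise. It works for two types and every $N\ge3$,
and for every type set with spacing $\Omega(N2^{-N})$
(Theorem~\ref{T:main}).
\item We prove that this spacing is optimal up to a constant factor. For a
continuum of types, the best ratio lies between $1+\Omega(N4^{-N})$ and
$1+O(N2^{-N})$ (Theorems~\ref{T:main} and~\ref{T:lower}).
\end{itemize}
The main step is to show that a signed sum of the optimal costs of all coalitions
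is exponentially small. This sum measures the imbalance left by a suitable Groves
scheme, and we charge it to the least privacy-sensitive clients without
disturbing their incentives.

Section~II sets up the model. Section~III finds the optimum and enforces it when
types are known. Section~IV treats private types, and Section~V concludes.

\section{System Model and Problem Formulation}

We first recall the costs of \cite{HD} and then state what we require of a
mechanism.

\subsection{Preliminaries}

\textbf{Federated Learning.} There are $N\ge3$ clients, forming the set $\cN$.
Client $i$ chooses a noise level $\sigma_i\in(0,\infty)$ and uploads
$\tilde{\mathbf w}_i\in\mathbb R^d$, where $d\ge2$.

\begin{assmp}\label{A:noise}
The uploads are $\tilde{\mathbf w}_i=\mathbf w+\mathbf n_i$. The vector
$\mathbf w$ is unknown to the server, and the $\mathbf n_i$ are independent
centred Gaussian vectors with covariance $\sigma_i^2I_d$.
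\end{assmp}

A common noiseless parameter is also implicit in the expected penalty in
\cite[Eq.~(13)]{HD}. The server forms $\sum_i\rho_i\tilde{\mathbf w}_i$ with
weights $\rho_i\ge0$ that sum to one. The training loss is the convergence bound
\begin{equation}\label{E:L}
L=\kappa\Delta\Big(1+\frac{\Delta}{2L_F}\Big),\qquad
\Delta=\Big(\sum_i\rho_i^2\sigma_i^2\Big)^{1/2},
\end{equation}
with constants $\kappa,L_F>0$. Both $\Delta^{MLE}$ and $\Delta^{inc}$ of
\cite{HD} are cases of \eqref{E:L}.

\textbf{Differential Privacy.} Client $i$ has privacy loss
$\varepsilon_i=cS/\sigma_i$, where $S$ is the sensitivity and $c$ is the constant
of the Gaussian mechanism \cite{DR}. We describe a noise level by whichever of
$\sigma_i$, $\varepsilon_i$ and $v_i=\sigma_i^2$ is convenient.

\subsection{Mechanism Design at the Server}

Client $i$ has a type $\alpha_i\in\cG\subseteq[a,b]$, where $0<a<b<1$. We write
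$\omega=\min\{a,1-b\}$. The endpoints $0$ and $1$ are excluded because the optimal
cost can vanish there. The client's cost is
\begin{equation}\label{E:J}
J_i=(1-\alpha_i)L+\alpha_i\varepsilon_i ,
\end{equation}
and he minimizes $\E[J_i+P_i]$, where $P_i$ is the price he pays. The game has two
stages.
\begin{itemize}
\item In Stage I, the server commits to a possibly randomized mechanism.
\item In Stage II, the clients report types $\bha\in\cG^N$. The server announces
weights $\bm\rho$ and recommended variances $\bar{\mathbf v}$. Each client then
uploads with any noise level he likes. Prices depend only on the reports, the
server's random choices and the uploads.
\end{itemize}
The announcement is our addition to the timing of \cite{HD}. By
Proposition~\ref{P:opt} below, noise levels given by a common function of each
client's own type cannot approach the optimum.

\begin{defn}[Truthfulness and Budget Balance]\label{D:truth}
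A mechanism is \emph{truthful} if the following holds at every $\ba\in\cG^N$.
When the other clients report their types and follow the recommendations, client
$i$ minimizes his expected total cost by doing the same, among all combinations
of a report and an announcement-dependent noise level. It is \emph{ex-post budget
balanced} if $\sum_iP_i=0$ for all reports, random choices and uploads.
\end{defn}

This notion of truthfulness involves no prior. Let $SC=\sum_iJ_i$ be the social
cost, and let $OPT(\ba)$ be its infimum over all weights and noise levels.

\begin{defn}[Efficiency Ratio and Price of Anarchy]
The ratio $\gamma$ of a truthful mechanism is
$\sup_{\ba}\E[SC\mid\ba]/OPT(\ba)$ under truthful and obedient play. We write
$\gamma^*(\cG)$ for the infimum of $\gamma$ over truthful, ex-post budget balanced
mechanisms. For finite $\cG$, the price of anarchy (PoA) is the supremum of the
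same quotient over all priors on $\cG^N$, all perfect Bayesian equilibria and all
profiles in the support of the prior.
\end{defn}

\section{Social Optimum and Mechanism Design under Complete Information}

In this section the server knows $\ba$. The aggregation rule and the penalty built
here will be reused for private types.

\subsection{Clients' Noise Levels at the Social Optimum}

Put $g_1=\kappa cS$ and $g_2=\kappa(cS)^2/L_F$. If all the weight is on a client
with privacy loss $x$, the training loss is $G(x)=g_1/x+g_2/(2x^2)$. For $A,m>0$
define
\[
\phi(A,m)=\min_{x>0}\,\{AG(x)+mx\}.
\]
This function is increasing in both arguments and homogeneous of degree one. The
minimizer is $X(A/m)$, where $X(z)$ is the positive root of $x^3=z(g_1x+g_2)$.
Subscripts on $\phi$ denote partial derivatives.

\begin{lemma}\label{L:phi}
The following hold.
\begin{enumerate}
\item[(i)] $1/3\le zX'(z)/X(z)\le1/2$.
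\item[(ii)] With $x=X(A/m)$, we have $\phi_m=x$ and $\phi_A=G(x)$. Moreover,
$m\phi_m/\phi\in[1/2,2/3]$ and $A\phi_A/\phi\in[1/3,1/2]$.
\item[(iii)] There is a positive measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{E:rep}
X(z)=\int(1-e^{-tz})\,\nu(dt),\qquad
\phi(A,m)=\int_0^m\!\!\int(1-e^{-tA/s})\,\nu(dt)\,ds .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $d\ln z/d\ln x=3-g_1x/(g_1x+g_2)\in[2,3]$. The derivatives
in (ii) come from the envelope theorem. The first-order condition gives
$mx=A(g_1/x+g_2/x^2)\in[AG(x),2AG(x)]$, which yields both ranges.

For (iii) we use the following facts about complete Bernstein functions
\cite[Chs.~6--7]{SSV}. They form a convex cone that is closed under pointwise
limits and contains $z$ and the positive constants. With $f$ and $g$, the cone
contains $f^rg^{r'}$ whenever $r,r'>0$ and $r+r'\le1$. Each member has the form
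$k_0+k_1z+\int(1-e^{-tz})\nu(dt)$ with $k_0,k_1\ge0$ and $\nu\ge0$.

Set $X_0=1$ and $X_{n+1}(z)=z^{1/3}(g_1X_n(z)+g_2)^{1/3}$. Every $X_n$ lies in the
cone. For fixed $z$, the iteration is a contraction in $\ln x$ with factor $1/3$,
so $X_n\to X$ pointwise and $X$ lies in the cone. By (i), $X(0+)=0$ and
$X(z)/z\to0$ as $z\to\infty$. Hence $k_0=k_1=0$. Finally, (ii) gives
$\phi(A,0+)=0$, so $\phi(A,m)=\int_0^mX(A/s)\,ds$.
\end{proof}

For a profile $\ba$, we write from now on
\[
A=\sum_i(1-\alpha_i),\qquad m=\min_i\alpha_i,\qquad x=X(A/m),\qquad
W(\ba)=\phi(A,m).
\]

\begin{prop}\label{P:opt}
We have $OPT(\ba)=W(\ba)$, and the infimum is not attained. For any weights:
\begin{enumerate}
\item[(a)] if $\alpha_i\sigma_i$ is the same for all $i$, then
$SC\ge N^{1/4}\,OPT$;
\item[(b)] if each noise level in use is shared by at least $n$ clients, then
$SC\ge n^{1/4}\,OPT$.
\end{enumerate}
\end{prop}

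\begin{proof}
Cauchy--Schwarz gives $1=(\sum_i\rho_i)^2\le\Delta^2\sum_i\sigma_i^{-2}$, so
$L\ge G(\|\be\|_2)$. Also $\sum_i\alpha_i\varepsilon_i\ge m\|\be\|_1>m\|\be\|_2$.
Therefore $SC>W$. To approach $W$, give all the weight and privacy loss $x$ to one
client of type $m$, and let the other $\varepsilon_i$ tend to zero.

If $\sum_i\alpha_i\varepsilon_i\ge\sqrt n\,m\|\be\|_2$, then
$SC\ge\phi(A,\sqrt n\,m)\ge n^{1/4}W$ by Lemma~\ref{L:phi}(ii). In case (a),
$\be$ is proportional to $\ba$, so
$\sum_i\alpha_i\varepsilon_i=\|\ba\|_2\|\be\|_2$ and the condition holds with
$n=N$. In case (b) it follows from
$\|\be\|_2^2\le\|\be\|_\infty\|\be\|_1\le\|\be\|_1^2/n$.
\end{proof}

The solution of the first-order system \cite[Eq.~(11)]{HD} falls under (a). The
mechanism of \cite[Prop.~5]{HD} assigns one noise level to each type. It falls
under (b), with $n=N$ when all types agree and with $n$ of order $N$ at typical
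profiles. Neither reaches the benchmark $OPT$ defined in \cite{HD}, which is the
benchmark we use.

\subsection{Aggregation Rule at the Server}

The server needs informative uploads from the other clients in order to assess the
main contributor. We obtain them by raising the training loss and every privacy
loss by the same amount $\tau$. By \eqref{E:J}, this costs each client exactly
$\tau$, whatever his type.

\begin{lemma}\label{L:shift}
Let $\alpha_j=m$ and $0<\tau\le W/(2N)$. Set $\varepsilon_j=x+\tau$ and
$\varepsilon_i=\tau$ for $i\ne j$. Then there are weights for which
$L=G(x)+\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{L:phi}(ii) gives $W\le2x$ and $W\le3NG(x)$. Thus $\tau\le x/3$ and
$\tau\le\frac32G(x)$, so $G(\tau)\ge3G(x)\ge G(x)+\tau$. Putting all the weight on
$j$ gives $L=G(x+\tau)<G(x)+\tau$. Putting it all on another client gives
$L=G(\tau)$. The intermediate value theorem completes the proof.
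\end{proof}

\subsection{Pricing Mechanism for Enforcing the Recommended Noise}

With client indices taken modulo $N$, define for the coordinates $k=1,2$
\[
Z_i^k=(\tilde w_{i,k}-\tilde w_{i+1,k})(\tilde w_{i,k}-\tilde w_{i+2,k}).
\]
This is Grubbs' estimator of the error variance of an instrument \cite{Grubbs}.
Given the noise levels, $Z_i^1$ and $Z_i^2$ are independent. Each has mean $v_i$,
regardless of $\mathbf w$ and of the other clients' noise levels.

\begin{defn}[Penalty]\label{D:pen}
Fix reports $\bha$, an announcement $(\bm\rho,\bar{\mathbf v})$ and $M>0$. Let
$\beta_i=-\partial J_i/\partial v_i$, evaluated at type $\hat\alpha_i$, weights
$\bm\rho$ and variances $\bar{\mathbf v}$. The penalty of client $i$ is
\[
p_i=Q_i-\frac1{N-1}\sum_{k\ne i}Q_k,\qquad
Q_i=\beta_i(Z_i^1-\bar v_i)+M(Z_i^1-\bar v_i)(Z_i^2-\bar v_i).
\]
\end{defn}

As in \cite{DKPV}, each charge is returned to the other clients, so
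$\sum_ip_i=0$ identically. With $\delta_i=v_i-\bar v_i$, we have
\begin{equation}\label{E:Q}
\E Q_i=\beta_i\delta_i+M\delta_i^2 .
\end{equation}
In particular, a client's own noise does not affect his expected refund.

\begin{lemma}\label{L:pen}
Let all recommended variances lie in a compact set $I\subset(0,\infty)$. There is
a constant $B$, depending only on $I$ and the model parameters, such that the
following hold for every $M>B$ and every announcement. Let client $i$ have type
$u$ and report $\hat u$.
\begin{enumerate}
\item[(a)] If the others follow the recommendation, then departing from it lowers
$J_i+\E p_i$ by at most $B^2(u-\hat u)^2/(4(M-B))$.
\item[(b)] Whatever noise the others add, every $v_i$ with $|\delta_i|>B/M$ is
strictly worse for him than $\bar v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The privacy loss is convex in $v_i$, and $V=\Delta^2$ is affine in $v_i$ with
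slope at most one. The value $\bar V$ at the recommendation is at least
$\min I/N$. For all $V>0$,
\[
\sqrt V-\sqrt{\bar V}-\frac{V-\bar V}{2\sqrt{\bar V}}
=-\frac{(\sqrt V-\sqrt{\bar V})^2}{2\sqrt{\bar V}}
\ge-\frac{(V-\bar V)^2}{2\bar V^{3/2}} .
\]
So, for large $B$, the cost $J_i$ is at least its tangent at $\bar v_i$ minus
$B\delta_i^2$. The slope of this tangent is affine in $u$ with bounded
coefficients, and it equals $-\beta_i$ at $u=\hat u$. By \eqref{E:Q}, the client
gains at most $B|u-\hat u||\delta_i|-(M-B)\delta_i^2$. Maximizing over $\delta_i$
gives the claim.

(b) Fix any variances of the others. Moving from $\bar v_i$ to $v_i$ changes
$\Delta^2$ by at most $|\delta_i|$, and it changes $\Delta$ by at most
$|\sqrt{v_i}-\sqrt{\bar v_i}|\le|\delta_i|/\sqrt{\bar v_i}$. By convexity, it
lowers $\varepsilon_i$ by at most $cS|\delta_i|/(2\bar v_i^{3/2})$. Since
$\beta_i$ is bounded, the total cost rises by at least
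$M\delta_i^2-B|\delta_i|$ for large $B$.
\end{proof}

This settles the case of known types. The server announces the outcome of
Lemma~\ref{L:shift} and charges $p_i$. Obedience is an equilibrium by
Lemma~\ref{L:pen}(a) with $u=\hat u$. By Lemma~\ref{L:pen}(b), every equilibrium
has social cost $W+N\tau+O(1/M)$ for fixed $\tau$.

\section{Equilibrium Analysis and Mechanism Design under Incomplete Information}

We now let types be private. We first reduce the design problem to dividing $W$
among the clients, and then construct the divisions.

Let $\pi_i(\ba)=1/n$ if $i$ is one of exactly $n$ clients of the lowest type, and
let $\pi_i(\ba)=0$ otherwise. Put
\[
y_i(\ba)=\pi_i(\ba)\,x-G(x).
\]
In the limiting optimal outcome for $\ba$, with ties broken uniformly, client $i$
would have expected cost $G(x)+uy_i(\ba)$ if his type were $u$. For two profiles
$\ba,\bha$ and $\hat x=x(\bha)$, we have
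\[
W(\bha)+\sum_i(\alpha_i-\hat\alpha_i)y_i(\bha)
=A(\ba)G(\hat x)+\hat x\sum_i\pi_i(\bha)\alpha_i .
\]
Since $W(\ba)\le A(\ba)G(\hat x)+m(\ba)\hat x$, it follows that
\begin{equation}\label{E:slack}
W(\bha)+\sum_i(\alpha_i-\hat\alpha_i)y_i(\bha)-W(\ba)
\ \ge\ \hat x\Big(\sum_i\pi_i(\bha)\alpha_i-m(\ba)\Big)\ \ge\ 0 .
\end{equation}

\begin{defn}[Cost Split]
Functions $U_i:\cG^N\to\mathbb R$ form a \emph{$\theta$-split} if
$W\le\sum_iU_i\le(1+\theta)W$ and, for all $i,u,\hat u$ and $\ba_{-i}$,
\begin{equation}\label{E:IC}
U_i(u,\ba_{-i})\le U_i(\hat u,\ba_{-i})+(u-\hat u)\,y_i(\hat u,\ba_{-i}).
\end{equation}
\end{defn}

\begin{defn}[Pricing Mechanism for Private Types]\label{D:mech}
Fix a $\theta$-split and parameters $\tau_0>0$, $\lambda\in(0,1)$ and $M>0$. All
quantities below are evaluated at the reports $\bha$. The server charges
$P_i=t_i+p_i$, with $p_i$ from Definition~\ref{D:pen}. The announcement and the
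transfers $t_i$ come from one of two branches.
\begin{itemize}
\item \emph{Main branch, with probability $1-\lambda$.} Draw $j$ with probability
$\pi_j$. Announce the outcome of Lemma~\ref{L:shift} with
$\tau=\tau_0+(\sum_kU_k-W)/N$, and set
\[
t_i=U_i+\tau_0-G(x)-\tau-\hat\alpha_iy_i .
\]
\item \emph{Test branch, with probability $\lambda$.} Draw $j$ uniformly from
$\cN$. Announce $\rho_j=1$, $\varepsilon_j=1/2$, and
$\varepsilon_i=1-\hat\alpha_i$ for $i\ne j$. Set $t_i=\hat\alpha_i^2/2$ for
$i\ne j$, and $t_j=-\sum_{i\ne j}t_i$.
\end{itemize}
\end{defn}

The test branch makes truthful reporting strictly optimal. Using a rare lottery for
this purpose is an idea from virtual implementation \cite{AM}.

\subsection{Clients' Reporting and Noise Adding in Stage II}

\begin{prop}\label{P:red}
Suppose that a $\theta$-split exists with $\theta<1/2$, and let $\zeta>0$. For
suitable $\tau_0,\lambda,M$, the mechanism of Definition~\ref{D:mech} is truthful
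and ex-post budget balanced, and $\gamma\le1+\theta+\zeta$. If $\cG$ is finite, the
parameters can be chosen so that, in addition, all reports are truthful in every
perfect Bayesian equilibrium and $PoA\le1+\theta+\zeta$.
\end{prop}

\begin{proof}
The functions $W$ and $x$ are bounded above and away from zero on $[a,b]^N$. For
small $\tau_0$ we therefore have $\tau_0\le\tau\le W/(2N)$. So
Lemma~\ref{L:shift} applies, and the recommended variances lie in a compact set
that does not depend on $M$. In the main branch $\sum_it_i=0$, because
$\sum_i(G(x)+\hat\alpha_iy_i)=W$. The test branch and the penalties are balanced by
construction.

Suppose first that everyone follows the recommendations. Let client $i$ have type
$u$ and report $\hat u$, and let the other reports be arbitrary. His expected total
cost in the main branch is $U_i(\bha)+(u-\hat u)y_i(\bha)+\tau_0$. By
\eqref{E:IC}, this is smallest at $\hat u=u$. In the test branch, his cost does not
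depend on $\hat u$ if $j=i$. If $j\ne i$, it equals $(u-\hat u)^2/2$ plus a term
that does not depend on $\hat u$. Since $N\ge3$, misreporting raises his expected
cost by at least
\begin{equation}\label{E:strict}
\lambda(u-\hat u)^2/3 .
\end{equation}
Choose $M$ so that $B^2/(4(M-B))<\lambda/3$. By Lemma~\ref{L:pen}(a), no change of
noise recovers this loss, and a truthful client gains nothing by changing his
noise. The mechanism is thus truthful.

The social cost in the main branch is $W+N\tau\le(1+\theta)W+N\tau_0$. In the test
branch it is bounded independently of the three parameters. Choosing $\tau_0$ and
$\lambda$ small, before choosing $M$, gives $\gamma\le1+\theta+\zeta/2$.

Now let $\cG$ be finite. By Lemma~\ref{L:pen}(b), sequential rationality forces
$|\delta_k|\le B/M$ for every client after every announcement, whatever his type
and beliefs. By \eqref{E:Q} and the smoothness of $J_i$ near the recommendation,
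both $J_i$ and $\E p_i$ are then within $O(1/M)$ of their values under obedience.
This holds uniformly over types, reports and announcements. The loss
\eqref{E:strict} holds for arbitrary reports of the others, and it is bounded away
from zero for $\hat u\ne u$. So for large $M$, every misreport is strictly worse
than the truth under any beliefs. The equilibrium social cost is then within
$O(1/M)$ of its value under truthful and obedient play.
\end{proof}

\subsection{Cost Splits with Binary Type Values}

\begin{prop}\label{P:two}
If $\cG$ has two elements, a $0$-split exists.
\end{prop}

\begin{proof}
We may take $\cG=\{a,b\}$. At a profile with $k$ clients of type $b$, let $W_k$ be
the value of $W$. Let $y_k^a$ (for $k<N$) and $y_k^b$ (for $k>0$) be the values of
$y_i$ for the two types. We look for a symmetric split with values $U_k^a,U_k^b$.
Condition \eqref{E:IC} says that
\[
D_k:=U_{k+1}^b-U_k^a\ \in\ I_k:=[(b-a)y_{k+1}^b,\ (b-a)y_k^a],
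\qquad 0\le k\le N-1 .
\]
By \eqref{E:slack}, $D_k^*:=W_{k+1}-W_k$ lies in $I_k$.

Consecutive intervals intersect. Indeed, $y_{k+1}^b\le y_{k+1}^a$ by the definition
of $y_i$. Also $y_{k+2}^b\le y_k^a$, as one sees by adding \eqref{E:slack} in both
directions for two profiles in which two clients change from $a$ to $b$.

Consider the linear form
\[
F(D)=\sum_{k=0}^{N-1}(-1)^k\binom{N-1}{k}D_k
=\sum_{k=0}^{N-2}(-1)^k\binom{N-2}{k}(D_k-D_{k+1}).
\]
Taking right endpoints of $I_k$ for even $k$ and left endpoints for odd $k$ makes
every term of the last sum nonnegative. The opposite choice makes every term
nonpositive. So $F(D^0)=0$ for some $D^0\in\prod_kI_k$. The point
$D=\frac1ND^*+(1-\frac1N)D^0$ lies in $\prod_kI_k$ and satisfies $NF(D)=F(D^*)$.

Write $\Sigma_k=kU_k^b+(N-k)U_k^a$. For $k=0,\dots,N-1$ in turn, define $U_k^a$ by
$\Sigma_k=W_k$ and put $U_{k+1}^b=U_k^a+D_k$. Then
\[
\sum_{k=0}^N(-1)^k\binom Nk\Sigma_k=-NF(D)=-F(D^*)
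=\sum_{k=0}^N(-1)^k\binom NkW_k ,
\]
so $\Sigma_N=W_N$ as well.
\end{proof}

\subsection{Pricing Mechanism Design for Many Types in Stage I}

Call a function of $\ba$ \emph{separable} if it can be written as
$\sum_iH_i(\ba_{-i})$. Such an amount can be distributed among the clients without
affecting \eqref{E:IC}. We show that $W$ is exponentially close to a separable
function.

For a coalition $\cC\subseteq\cN$, let
$W_\cC=\phi(\sum_{k\in\cC}(1-\alpha_k),\min_{k\in\cC}\alpha_k)$, with
$W_\emptyset=0$. Define
\[
R(\ba)=\sum_{\cC\subseteq\cN}\Big(-\frac12\Big)^{N-|\cC|}W_\cC(\ba),
\qquad \xi=X(N).
\]
Every profile has $N\omega\le A/m\le N/\omega$. Lemma~\ref{L:phi} and homogeneity
therefore give
\begin{equation}\label{E:scale}
x\ge\sqrt\omega\,\xi,\qquad
\omega\,\phi(N,1)\le W\le\phi(N,1),\qquad
\xi\le\phi(N,1)\le2\xi .
\end{equation}

\begin{lemma}\label{L:res}
The function $W-R$ is separable. On $[a,b]^N$ we have $|R|\le4\cdot2^{-N}\xi$, and
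$R$ is Lipschitz in each coordinate with constant $6\cdot2^{-N}\xi/\omega$.
\end{lemma}

\begin{proof}
The term $\cC=\cN$ of $R$ equals $W$, and every other term omits a client. This
proves separability.

Let $f_{s,t}(u)=\ind\{u>s\}e^{-t(1-u)/s}$. By \eqref{E:rep}, every $\cC$ satisfies
\[
W_\cC=\int_0^1\!\!\int\Big[\prod_{k\in\cC}f_{s,0}(\alpha_k)
-\prod_{k\in\cC}f_{s,t}(\alpha_k)\Big]\nu(dt)\,ds .
\]
Summing over $\cC$ gives
\[
R=2^{-N}\int_0^1\!\!\int\Big[\prod_k(2f_{s,0}(\alpha_k)-1)
-\prod_k(2f_{s,t}(\alpha_k)-1)\Big]\nu(dt)\,ds .
\]
Let $\chi_k$ be independent Bernoulli variables with means $e^{-t(1-\alpha_k)/s}$.
The second product is the expectation of $\prod_k(2\chi_kf_{s,0}(\alpha_k)-1)$.
This variable lies in $[-1,1]$. It equals the first product when all $\chi_k=1$,
which has probability $e^{-tA/s}$. The bracket is thus at most $2(1-e^{-tA/s})$ in
absolute value. Hence $|R|\le2^{1-N}\phi(A,1)\le4\cdot2^{-N}\xi$.

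Next fix $\ba_{-i}$, and let $u=\alpha_i$ differ from all the other coordinates.
For $\cC\not\ni i$,
\[
\partial_uW_{\cC\cup\{i\}}
=\int\Big[\prod_{k\in\cC}f_{u,0}(\alpha_k)
-e^{-t(1-u)/u}\prod_{k\in\cC}f_{u,t}(\alpha_k)\Big]\nu(dt)
-\int_0^u\!\!\int\frac ts\,e^{-t(1-u)/s}\prod_{k\in\cC}f_{s,t}(\alpha_k)\,\nu(dt)\,ds .
\]
Indeed, the first integral is $\phi_m$ if $u$ is the lowest type in
$\cC\cup\{i\}$ and is zero otherwise, and the second is $\phi_A$. Put
$\Pi_{s,t}=\prod_{k\ne i}(2f_{s,t}(\alpha_k)-1)$. Summing over $\cC$ gives
\[
2^{N-1}\partial_uR=\int\big[\Pi_{u,0}-e^{-t(1-u)/u}\Pi_{u,t}\big]\nu(dt)
-\int_0^u\!\!\int\frac ts\,e^{-t(1-u)/s}\,\Pi_{s,t}\,\nu(dt)\,ds .
\]
Apply the Bernoulli argument with $s=u$ to
$\chi_i\prod_{k\ne i}(2\chi_kf_{u,0}(\alpha_k)-1)$. It bounds the first integral in
absolute value by $2X(A/u)\le2\xi/\omega$. Since $|\Pi_{s,t}|\le1$, the second is
at most $\phi_A(1-u,u)$ in absolute value. With $z=(1-u)/u\ge\omega$,
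Lemma~\ref{L:phi} gives
\[
\phi_A(1-u,u)\le X(z)/z\le X(\omega)/\omega\le\xi/\omega .
\]
So $|\partial_uR|\le6\cdot2^{-N}\xi/\omega$ outside finitely many points. As $R$ is
continuous, the Lipschitz bound follows.
\end{proof}

We will charge the remaining imbalance to the clients of the lowest type. The
difficulty is that a client who is tied for the lowest type has little to lose from
breaking the tie. We handle this with a separable correction that makes the charge
nonpositive at ties and nonnegative elsewhere.

\begin{prop}\label{P:many}
If $|\cG|\ge2$ and distinct types differ by at least
$h=48\,\omega^{-3/2}N2^{-N}$, a $0$-split exists.
\end{prop}

\begin{proof}
Define
\[
E=\sum_i\prod_{k\ne i}\ind\{\alpha_k>\alpha_i\},\qquad
E'=\sum_i\prod_{k\ne i}\Big(\ind\{\alpha_k>\alpha_i\}-\frac12\Big).
\]
Then $E=1$ if the lowest type is held by a single client, and $E=0$ otherwise.
Expanding the products shows that $E-E'$ is separable. The hypothesis forces
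$h<1$, so $|E'|\le N2^{1-N}\le1/4$. Put
\[
\eta=8N2^{-N}\xi,\qquad T=\eta(2E-1)-2\eta E'-(N-1)R .
\]
Each of the last two terms of $T$ is at most $\eta/2$ in absolute value. Hence
\begin{equation}\label{E:T}
T\in[0,2\eta]\ \text{ if }E=1,\qquad T\in[-2\eta,0]\ \text{ if }E=0 .
\end{equation}
The function $(N-1)W+T=(N-1)(W-R)+2\eta(E-E')-\eta$ is separable. Write it as
$\sum_iH_i(\ba_{-i})$, and set
\[
U_i=W-H_i+\pi_iT .
\]
Since $\sum_i\pi_i=1$, we get $\sum_iU_i=W$.

To verify \eqref{E:IC}, fix $\ba_{-i}$ and view all quantities as functions of the
$i$-th coordinate. Let $\psi=\pi_iT$. For $u\ne\hat u$ in $\cG$, we must show
\begin{equation}\label{E:goal}
\psi(u)-\psi(\hat u)\le\Gamma:=W(\hat u)+(u-\hat u)y_i(\hat u)-W(u).
\end{equation}
By \eqref{E:slack}, $\Gamma\ge0$. Let $\mu=\min_{k\ne i}\alpha_k$, and let $n\ge2$
be the number of tied clients when $i$ reports $\mu$. Then $\psi=0$ above $\mu$. By
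\eqref{E:T}, $\psi(\mu)\in[-2\eta/n,0]$, and $\psi\in[0,2\eta]$ below $\mu$. Let
$x_0=\sqrt\omega\,\xi$. We have $x\ge x_0$ by \eqref{E:scale}, and
$hx_0=6\eta/\omega\ge6\eta$.

\emph{Case 1: $u=\mu$.} Here $\psi(u)\le0\le\psi(\hat u)$.

\emph{Case 2: $u>\mu$.} The left side of \eqref{E:goal} is nonpositive unless
$\hat u=\mu$. In that case it is at most $2\eta/n$, while \eqref{E:slack} gives
$\Gamma\ge x_0(u-\mu)/n\ge6\eta/n$.

\emph{Case 3: $u<\mu\le\hat u$.} The left side is at most $3\eta$. Since
$\pi_i(\hat u)\le1/2$, \eqref{E:slack} gives $\Gamma\ge x_0(\mu-u)/2\ge3\eta$.

\emph{Case 4: $u,\hat u<\mu$.} On $[a,\mu)$ we have $\pi_i=1$, and $E$ and $E'$ are
constant. By Lemma~\ref{L:res}, the left side is at most
\[
6N2^{-N}\xi\,|u-\hat u|/\omega\le\eta|u-\hat u|/\omega .
\]
On the same interval $W$ is smooth with derivative $y_i$. With $z=A/m$, its second
derivative is
\[
\phi_{AA}-2\phi_{Am}+\phi_{mm}=-\frac{X'(z)}m\Big(\frac1z+2+z\Big)
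\le-zX'(z)\le-\frac{x_0}3 .
\]
Therefore $\Gamma\ge x_0(u-\hat u)^2/6\ge x_0h|u-\hat u|/6=\eta|u-\hat u|/\omega$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
Let $N\ge3$ and $\cG\subseteq[a,b]$ with $|\cG|\ge2$, and let
$\kappa,L_F,c,S>0$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that $|\cG|=2$, or that distinct types differ by at least
$48\,\omega^{-3/2}N2^{-N}$. For every $\zeta>0$, there is a truthful and ex-post
budget balanced mechanism, using neither a prior nor verification, with
$\gamma\le1+\zeta$ and $PoA\le1+\zeta$. In particular, $\gamma^*(\cG)=1$.
\item[(ii)] If $8N2^{-N}/\omega<1/2$, then every $\cG$, including $\cG=[a,b]$,
satisfies $\gamma^*(\cG)\le1+8N2^{-N}/\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{P:red}, \ref{P:two} and~\ref{P:many}. For
(ii), write $(N-1)(W-R)=\sum_iH_i(\ba_{-i})$ and take the Groves split
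$U_i=W-H_i+4\cdot2^{-N}\xi$. It satisfies \eqref{E:IC} by \eqref{E:slack}. By
Lemma~\ref{L:res},
\[
\sum_iU_i-W=(N-1)R+4N2^{-N}\xi\in[0,\,8N2^{-N}\xi].
\]
Since $W\ge\omega\xi$ by \eqref{E:scale}, this is a $\theta$-split with
$\theta=8N2^{-N}/\omega$. Now apply Proposition~\ref{P:red}.
\end{proof}

The tolerance $\zeta$ cannot be removed, because $OPT$ is not attained. The
two-type experiment in \cite{HD} has $N=100$, $a=0.25$ and $b=0.75$. For these
values, part (i) allows more than $10^{25}$ evenly spaced types. The bounds do not
depend on $S$, and $x\to0$ uniformly as $S\to0$. So for small $S$, all recommended
privacy losses lie in the range $(0,1)$ of the classical Gaussian mechanism.

\subsection{Tightness of the Spacing Condition}

The next result uses the alternating-sum test for budget balance (see
\cite{Walker}) in a quantitative form that covers inefficient and randomized
mechanisms.

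\begin{theorem}\label{T:lower}
There are $c_1,c_2,N_0>0$, depending only on $a$ and $b$, such that the following
holds for $N\ge N_0$. Suppose that $\cG$ contains points $a=u_0<\dots<u_K=b$ with
all steps at most $c_1N2^{-N}$. Then
\[
\gamma^*(\cG)\ge1+c_2N4^{-N}.
\]
The bound remains valid if the server can verify the noise and the budget need only
balance in expectation at each type profile.
\end{theorem}

\begin{proof}
Put $c_0=(\sqrt{b/a}-1)\omega/2$, $c_1=c_0\omega/6$ and $N_0=c_0^{-3}$. Let
$h=c_1N2^{-N}<1$ and $\bar W=\phi(N,1)$. For a function $F$ on $\{a,b\}^N$, define
\[
\mathsf DF=\sum_{\ba\in\{a,b\}^N}(-1)^{\#\{i:\alpha_i=a\}}F(\ba).
\]

We first bound $\mathsf DW$ from below. Let $A_0=N(1-b)$. The lowest type is $a$ at
every vertex but one, so
\[
\mathsf DW=\phi(A_0,b)-\phi(A_0,a)
+\sum_{n=0}^N(-1)^n\binom Nn\phi(A_0+n(b-a),a).
\]
By Lemma~\ref{L:phi}(ii), the first difference is at least
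$(\sqrt{b/a}-1)\phi(A_0,a)\ge2c_0\bar W$. By \eqref{E:rep}, the sum equals
\[
-\int_0^a\!\!\int e^{-tA_0/s}\big(1-e^{-t(b-a)/s}\big)^N\nu(dt)\,ds .
\]
Its absolute value is at most
$\phi(b-a,a)\le\phi(1,1)\le N^{-1/3}\bar W\le c_0\bar W$. Thus
\begin{equation}\label{E:DW}
\mathsf DW\ge c_0\bar W .
\end{equation}

Now take a truthful, balanced mechanism with $\gamma=1+\theta$. We may assume
$\theta\le1$. Under truthful play at $\ba$, let $V_i=\E[J_i+P_i]$,
$Y_i=\E[\varepsilon_i-L]$ and $C=\E[SC]$. Budget balance gives $\sum_iV_i=C$, and
$0\le C-W\le\theta\bar W$. By \eqref{E:J},
\begin{equation}\label{E:Y}
\sum_i|Y_i|\le\sum_i\E[\varepsilon_i+L]\le C/\omega\le2\bar W/\omega .
\end{equation}
Fix $\ba_{-i}$. Type $u$ can copy both the report and the noise of type $\hat u$,
which verification would not detect. Also, the outcome chosen for $\hat u$ is
feasible for $u$. These two facts give
\[
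V_i(u)\le V_i(\hat u)+(u-\hat u)Y_i(\hat u),\qquad
W(u)\le W(\hat u)+(u-\hat u)Y_i(\hat u)+\theta\bar W .
\]
For consecutive points $u<u'$ of the chain, $V_i(u')-V_i(u)$ therefore lies in the
interval $[(u'-u)Y_i(u'),(u'-u)Y_i(u)]$. In particular, $Y_i(u')\le Y_i(u)$. The
increment $W(u')-W(u)$ lies within $\theta\bar W$ of the same interval. Summing
along the chain yields
\[
\big|(V_i-W)(b)-(V_i-W)(a)\big|\le h\big(Y_i(a)-Y_i(b)\big)+K\theta\bar W .
\]
By deleting points, we may assume that any two consecutive steps total more than
$h$. Then $K\le3/h$. Sum the last inequality over $i$ and over
$\ba_{-i}\in\{a,b\}^{N-1}$, and use \eqref{E:Y}. This gives
\[
\Big|\sum_i\mathsf D(V_i-W)\Big|
\le2^N\bar W\Big(\frac{2h}\omega+\frac{3N\theta}{2h}\Big).
\]
The sum on the left equals $\mathsf D(C-W)-(N-1)\mathsf DW$, and
$|\mathsf D(C-W)|\le2^N\theta\bar W$. With \eqref{E:DW} and $N-1\ge2N/3$, we obtain
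\[
\frac23c_0N2^{-N}\le\frac{2h}\omega+\frac{3N\theta}h
=\frac13c_0N2^{-N}+\frac{3N\theta}h .
\]
Hence $\theta\ge c_2N4^{-N}$ with $c_2=c_0c_1/9$.
\end{proof}

Let $N\ge N_0$, and let $\cG$ consist of $K+1$ evenly spaced types from $a$ to $b$.
The two theorems give
\[
\gamma^*(\cG)=1\ \text{ if }K\le\frac{(b-a)\,\omega^{3/2}}{48}\cdot\frac{2^N}N,
\qquad
\gamma^*(\cG)>1\ \text{ if }K\ge\frac{b-a}{c_1}\cdot\frac{2^N}N .
\]
They also give $\gamma^*([a,b])=1+2^{-\Theta(N)}$.

\section{Conclusion}

In the noise-adding game of Hong and Duan, the server can approach the social
optimum in every equilibrium without a prior, without verification and with prices
that always sum to zero. This is possible for two types with any $N\ge3$, and for
order $2^N/N$ evenly spaced types but no more. For a continuum of types the loss is
exponentially small, and its exact order between $N4^{-N}$ and $N2^{-N}$ remains
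open.

Several features of the model matter for these results. Clients are risk neutral,
choose only the scale of their noise, and have no participation constraint. Their
noiseless parameters coincide and the loss \eqref{E:L} gives no credit for data
diversity, which is why the optimum relies on one main contributor. We give no
bound on the variance of the prices as $\zeta\to0$, and the transfers for many
types are defined by a sum over all coalitions. Heterogeneous data, bounded prices
and efficient computation are natural next questions.

\end{document}
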